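# Viterbi Training for HMMs Halts after log\* N Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many iterations Viterbi Training (VT) needs on a long sample from a Hidden Markov Model. For any number of states and symbols, and for almost every vector of pseudo-counts, however small, VT on $N$ observations stops exactly after at most $\log^*N+O(1)$ iterations, from every initial point. Here $\log^*$ is the iterated logarithm. The limiting objective has finitely many local optima, and near each of them the error decreases like the reciprocal of a tower of exponentials. The same bound on iterations holds without pseudo-counts for almost every weakly noisy model. A two-state model shows that it is sharp up to the additive constant.

## 1 Introduction

Two iterative methods are in common use for fitting a Hidden Markov Model (HMM). The Baum–Welch algorithm re-estimates the parameters from posterior averages over hidden sequences. Viterbi Training (VT), or segmental K-means, re-estimates them from the single most probable sequence [2]. VT is biased [3], and a usual reason for choosing it is that it needs few iterations.

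Allahverdyan and Galstyan [1] made this observation exact in one example. For a three-state model with an unambiguous symbol and infinite data, they found that VT has four solutions and reaches one of them in a single step. They compared this with Newton's method on a quadratic function, and asked whether the example belongs to a class of models on which VT is generally the faster method.

The existing theory does not answer this. EM typically converges linearly [4], and the guarantees for Baum–Welch in [5] are geometric, giving order $\ln N$ iterations to reach statistical accuracy. For VT, the best general bound we know is polynomial in $N$. It follows from monotonicity [2] and from the polynomial bound on the number of count vectors that can be optimal [6,7]. Lember and Koloydenko [3,8] constructed the infinite-sample limit of one VT step using *barriers*, which are words that force the decoded path through a given state. Merlet [9] proved that the corresponding property of max-plus matrices is generic. These works concern a fixed parameter and do not count iterations.

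We show that the number of iterations is at most $\log^*N+O(1)$, and that this is attained. For comparison, a quadratically convergent method needs order $\ln\ln N$ iterations to reach accuracy $N^{-1/2}$.

The local mechanism is arithmetic. Two paths on a word of length $n$ tie on a hyperplane whose normal is an integer vector of size at most $n$. A Diophantine parameter keeps a distance $n^{-O(1)}$ from all these hyperplanes. A perturbation of size $\delta$ therefore changes the decoding only on barrier-free stretches longer than a power of $1/\delta$, and such stretches are exponentially rare. The jumps involved are of the kind known from the zero-temperature random-field Ising chain [10].

The main difficulty is global. The hyperplanes are dense, and on some of them there is no barrier at all. We must show that no run lingers near such a point, wherever it starts. To do this we describe all limits of decoded frequencies and count dimensions. The description adapts the magic words of symbolic dynamics [11,12], and is related to the ultimate rank of tropical matrices [13].

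## 2 Hidden Markov Process

The observations $X_1,X_2,\dots$ take values in $\{1,\dots,M\}$, $M\ge2$. They are the output of a stationary finite-state HMM, called the *source*. We assume that its transition probabilities are positive and that every symbol can occur. The source need not belong to the fitted family.

The fitted model has $L\ge2$ states, transition probabilities $p(s'|s)$ and observation probabilities $\pi(x|s)$. Together these form a vector $\theta$ with $d=L^2+LM$ entries, arranged in $2L$ rows that each sum to one. Let $\Theta$ be the set of such vectors with positive entries. We always write $w=\ln\theta$. The initial distribution is uniform and is not estimated.

A path $s_0,\dots,s_n$ on a word $x_1\cdots x_n$ has a *count vector* $\nu\in\mathbb Z^d$, which records its transitions $(s_{t-1},s_t)$ and emissions $(s_t,x_t)$. Its *score* is $w\cdot\nu$.

We use $|\cdot|$ for the maximum norm of a vector and for the length of a word. Positive constants $c,C$ may change from line to line. Put $A=3d$. We call $\theta$, or $w$,

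- *irrational* if $\mathbf k\cdot w\ne0$ for all nonzero $\mathbf k\in\mathbb Z^d$;
- *Diophantine* if $|\mathbf k\cdot w|\ge\kappa|\mathbf k|^{-A}$ for some $\kappa>0$ and all such $\mathbf k$.

At an irrational parameter, all optimal paths on a word have the same count vector.

Given words $u_-,u_+$ and $m>|u_-u_+|+1$, define a *marker*
$$U=U_-U_+,\qquad U_-=1^m2\,u_-,\qquad U_+=u_+\,1\,2^m .$$
Occurrences of $U$ cannot overlap, because $U$ ends in $2$ and contains $1^m$ only at its beginning. We cut the data between $U_-$ and $U_+$ at each occurrence. The pieces are *blocks* $b=U_+vU_-$, where $v$ does not contain $U$.

The successive blocks $B_1,B_2,\dots$, together with the hidden state of the source at the end of each marker, form a Markov renewal process. From any such state, every block combined with every state able to emit the final $2$ has positive probability. Block lengths have exponential tails. We write $B$ for a block with the stationary law.

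A sequence of words of growing length is *typical* if the frequency of each fixed word in it tends to its probability under the source. The prefixes of almost every sample are typical.

## 3 Parameter Estimation

### 3.1 Viterbi Training

Let $q_N(w)=\nu/N$ be the *frequency vector* of a path of maximal score on $X_1\cdots X_N$. One step of VT is
$$\theta_{t+1}=\mathcal N\big(q_N(w_t)+\alpha\big),\tag{1}$$
where $\mathcal N$ normalizes each row and $N\alpha\ge0$ is a vector of pseudo-counts. Plain VT has $\alpha=0$. The algorithm *halts* at the first $t$ with $\theta_{t+1}=\theta_t$.

Optimal scores are additive under concatenation up to a bounded error. Hence $V(w)=\lim_N w\cdot q_N(w)$ exists almost surely and is deterministic. The limiting objective is
$$F_\alpha(\theta)=-V(w)-\alpha\cdot w .$$
For $\alpha=0$ this is the zero-temperature free energy of [1], per observation.

### 3.2 Number of Iterations

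Let $\log^*N$ be the number of times that $\ln$ must be applied to bring $N$ to $1$ or below.

**Theorem 1.** *Fix $L$, $M$ and the source. For Lebesgue almost every $\alpha\in(0,\infty)^d$ the following hold.*

*(a) The set $\mathcal A$ of local minima of $F_\alpha$ in $\Theta$ is finite and nonempty.*

*(b) Almost surely, for all large $N$, the fixed points of (1) are in bijection with $\mathcal A$. Each lies within $O(\sqrt{\ln\ln N/N})$ of the corresponding minimum.*

*(c) There is a constant $C$ such that almost surely, for all large $N$, VT halts after at most $\log^*N+C$ iterations, from every $\theta_0\in\Theta$ and under any rule for ties.*

For plain VT, suppose $L\le M$. Call the entries $p(s'|s)$ with $s'\ne s$ and $\pi(x|s)$ with $x\neq s$ *rare*. They are coordinates on $\Theta$. Let $\mathcal R$ be the set of parameters whose rare entries lie in $[\epsilon^{5/4},\epsilon^{3/4}]$.

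**Theorem 2.** *Let $\alpha=0$, let ties be broken lexicographically, and let $\epsilon$ be small enough in terms of $L,M$. For almost every source $\vartheta\in\Theta$ with rare entries in $[\epsilon,2\epsilon]$ there is a constant $C$ such that almost surely, for all large $N$, VT halts after at most $\log^*N+C$ iterations from every $\theta_0\in\mathcal R$.*

Theorem 3 in Section 7 gives the matching lower bound for both results.

## 4 Local Optimization

### 4.1 Barriers

We use an elementary fact about a finite complete weighted graph with loops.

> (∗) If the loop at $z$ is the only elementary cycle of maximal mean weight, then for large $m$ every optimal walk of length $2m$, with any endpoints, is at $z$ at time $m$.

Indeed, a half that avoids $z$ loses an amount linear in $m$, and between two visits to $z$ it is strictly best to stay there.

The next lemma adapts Merlet's argument [9] to HMMs.

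**Lemma 1.** *If $w$ is irrational, there are a marker $U$, a state $z$ and a neighborhood of $w$ in which every optimal path on $U$, with any endpoints, is in state $z$ at the cut.*

*Proof.* For paths reading the symbol $1$, irrationality gives a unique elementary cycle $Z$ of maximal mean score. Subtract this mean for each $1$ that is read, and fix $z_0\in Z$. Let $h_-(s)$ be the best score from $s$ to $z_0$ on words $1^j$. Let $h_+(s')$ be the best score from $z_0$ to $s'$ on words $1^j2$. Both maxima are attained, since no cycle has positive score.

For large $n$, an optimal path from $s$ to $s'$ on $y=1^n2$ must contain $Z$ in its cycle decomposition. Its score is therefore at most $h_-(s)+h_+(s')$. Choose $z$ maximizing $h_-(z)+h_+(z)$. By inserting copies of $Z$, choose a large $n$ for which the bound is attained at $s=s'=z$.

Form the graph on states whose edge weights are the optimal scores on $y$. The loop at $z$ has maximal mean. Any other elementary cycle emits $2$ from a state other than $z$, so by irrationality its mean is strictly smaller. Apply (∗) and take $u_-=u_+=y^m$. The conclusion consists of finitely many strict inequalities, so it persists near $w$. ∎

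Near $w$, optimal paths thus decompose over blocks. Let $\nu_w(b)$ be the optimal count from $z$ to $z$ on the block $b$, and put
$$q(w)=\mathbb E\,\nu_w(B)/\mathbb E|B| .$$

### 4.2 Flatness

**Lemma 2.** *(i) If $w$ is irrational and $w_n\to w$, then the Viterbi frequencies for $w_n$ on typical words tend to $q(w)$. In particular $V(w)=w\cdot q(w)$.*

*(ii) Let $w^*$ be Diophantine and $a=1/(A+2)$. There is a neighborhood of $w^*$ such that almost surely, for all large $N$ and all $w$ in it,*
$$|q_N(w)-q_N(w^*)|\le\exp\big(-|w-w^*|^{-a}\big),\tag{2}$$
*under any rule for ties. Moreover $|q_N(w^*)-q(w^*)|=O(\sqrt{\ln\ln N/N})$. The bound (2) also holds for $q$ at irrational $w$.*

*Proof.* (i) On blocks of length at most $\ell$, the optimal counts for $w_n$ are eventually those for $w$. The remaining positions form a fraction that is asymptotically at most $Ce^{-c\ell}$.

(ii) Cut the sample at the markers of Lemma 1, keeping the two end pieces. On a piece of length at most $n$, two different counts differ by a vector $\mathbf k$ with $|\mathbf k|\le n$. Then
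$$|\mathbf k\cdot w^*|\ge\kappa n^{-A},\qquad |\mathbf k\cdot(w-w^*)|\le dn\,|w-w^*| .$$
So $w$ and $w^*$ have the same optimal count on every piece of length at most $n=c|w-w^*|^{-1/(A+1)}$.

For small $\lambda>0$, the ergodic theorem gives $\sum_{\rm pieces}e^{2\lambda|b|}\le CN$ for all large $N$. Hence, for all $n$ at once, the pieces longer than $n$ have total length at most $CNe^{-\lambda n}$. This proves (2) after shrinking the neighborhood.

The bound on $q_N(w^*)-q(w^*)$ is the law of the iterated logarithm for the independent cycles between markers that end in a fixed hidden state. The last assertion follows by letting $N\to\infty$. ∎

### 4.3 Halting

**Lemma 3.** *Let $\alpha\ge0$, and let $\theta^*$ be a Diophantine solution of $\theta^*=\mathcal N(q(w^*)+\alpha)$. Every small enough ball around $w^*$ has the following property, almost surely for all large $N$. Runs that start in the ball stay in it, and halt within $\log^*N+C$ steps at*
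$$\hat\theta_N=\mathcal N(q_N(w^*)+\alpha).$$

*Proof.* Put $e_t=|w_t-w^*|$. Lemma 2 gives
$$e_{t+1}\le C\exp(-e_t^{-a})+N^{-1/3},$$
so a small ball is invariant. As long as $e_{t+1}>2N^{-1/3}$, the numbers $y_t=e_t^{-a/2}$ satisfy $y_{t+1}\ge e^{y_t}$. After $\log^*N+C$ steps we therefore have $e_t<(\ln N)^{-1/a}$.

The right side of (2) is now below $1/N$. Since $Nq_N$ is an integer vector, $q_N(w_t)=q_N(w^*)$, and so $\theta_{t+1}=\hat\theta_N$. The same argument applies at $\hat\theta_N$, which is within $N^{-1/3}$ of $\theta^*$. Hence $\hat\theta_N$ is fixed. ∎

To pass to a global statement, let $\mathcal K$ have compact closure in $\Theta$. Call $(\theta,q)$ a *limit pair* if there are typical words and parameters $\theta_n\in\mathcal K$ such that $\theta_n\to\theta$ and the Viterbi frequencies tend to $q$. Call $\theta$ a *limit fixed point* if also $\theta=\mathcal N(q+\alpha)$.

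**Proposition 4.** *Suppose that:*

- *almost surely, for large $N$, the iterates $\theta_t$, $t\geq1$, of the runs considered lie in $\mathcal K$;*
- *the row sums of $q+\alpha$ are bounded away from zero over limit pairs;*
- *every limit fixed point is Diophantine.*

*Then the limit fixed points form a finite set $\mathcal A$. Almost surely, for large $N$, every run halts within $\log^*N+C$ steps at the point $\hat\theta_N$ of some $\theta^*\in\mathcal A$.*

*Proof.* A diagonal argument shows that $\mathcal A$ is compact. By Lemma 2(i), its points satisfy $\theta=\mathcal N(q(w)+\alpha)$. By Lemma 2(ii), they are isolated. So $\mathcal A$ is finite. Choose balls around its points as in Lemma 3.

There is a deterministic $\delta>0$ such that almost surely, for large $N$, every $\theta\in\mathcal K$ that (1) moves by less than $\delta$ lies in one of these balls. Otherwise we could take counterexamples with $\delta\to0$ and $N$ growing fast enough for the words to be typical. They would accumulate at a limit fixed point outside $\mathcal A$.

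The function $G_N(\theta)=(q_N(w)+\alpha)\cdot w$ is bounded on $\mathcal K$, uniformly in $N$. With $y=q_N(w_t)+\alpha$, Pinsker's inequality on each row gives
$$G_N(\theta_{t+1})-G_N(\theta_t)\ge y\cdot(w_{t+1}-w_t)\ge c\,|\theta_{t+1}-\theta_t|^2 .$$
Hence a step shorter than $\delta$ occurs within $C/\delta^2$ iterations, and Lemma 3 applies. ∎

## 5 Hidden Markov Model of Arbitrary Size

It remains to verify the Diophantine hypothesis of Proposition 4. A fixed point depends discontinuously on $\alpha$, so we treat all possible limits at once.

### 5.1 Small Families of Parameters

**Lemma 5.** *Consider a family of Borel maps $\Phi$ from a bounded Borel subset of a Euclidean space into a compact subset of $\Theta$. Suppose that the images of Lebesgue measure have uniformly bounded densities. Suppose also that, for small $\eta$, the family has an $\eta$-net of size $O(\eta^{-1/8})$ in the supremum norm. Then for almost every $y$, all the points $\Phi(y)$ are Diophantine.*

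*Proof.* On a compact subset of $\Theta$, uniformly in $\mathbf k\in\mathbb Z^d\setminus\{0\}$,
$${\rm vol}\{\theta:|\mathbf k\cdot w|\le\eta\}\le C\sqrt\eta .\tag{3}$$
To see this, take an entry with coefficient $k_1\ne0$ and another entry in its row, with coefficient $k_2$. Vary them as $t$ and $S-t$. The derivative of $\mathbf k\cdot w$ is
$$\frac{k_1S-(k_1+k_2)t}{t(S-t)} .$$
The numerator is affine with integer slope, and is at least $S$ in modulus if that slope is zero. So, for small $\eta$, the derivative has modulus at least $\sqrt\eta$ outside an interval of length $2\sqrt\eta$. It has constant sign on each side of that interval. Fubini's theorem gives (3).

Now take $\eta=\kappa|\mathbf k|^{-A}$ and a net of radius $\eta/|\mathbf k|$. The set of $y$ at which some $\Phi$ has $|\mathbf k\cdot\ln\Phi(y)|<\eta$ has outer measure at most $C(|\mathbf k|/\eta)^{1/8}\eta^{1/2}$. The sum over $\mathbf k$ is
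$$C\kappa^{3/8}\sum_{\mathbf k}|\mathbf k|^{(1-9d)/8}=O(\kappa^{3/8}).$$
Let $\kappa\to0$. ∎

### 5.2 Limits of Viterbi Frequencies

Call a set *thin* if it can be covered by $(\ln(1/\eta))^{O(1)}$ balls of radius $\eta$ as $\eta\to0$. For an elementary cycle $Z$ on the states, its *$x$-mean* is the average of $\ln p(s'|s)+\ln\pi(x|s')$ over its edges $s\to s'$.

**Lemma 6.** *There is a countable collection of thin sets $Q\subset[0,1]^d$, depending only on $L$ and the source, with the following property. Let irrational parameters $\theta_n$ tend to $\theta\in\Theta$, and let their Viterbi frequencies on typical words tend to $q$. Then for some $k\ge1$:*

*(i) $q$ is a convex combination of $k$ points of one set $Q$;*

*(ii) for each symbol $x$, there are $k$ vertex-disjoint elementary cycles with equal $x$-means at $\theta$.*

The proof is in the Supplementary Material. The case $k\ge2$ arises when the decoded path alternates between long stretches of different phases. The lemma says that the $k-1$ mixing proportions can appear only at the price of equations on $\theta$. We now check that there are at least $k$ independent equations.

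### 5.3 Proof of Theorem 1

We use two standard facts. The zero set of a nonzero analytic function on a connected $m$-dimensional analytic manifold has Hausdorff dimension at most $m-1$ [14]. Also $\dim_H(E\times E')\le\dim_HE+\overline{\dim}_BE'$, where $\overline{\dim}_B$ is upper box dimension [15, Chapter 7].

**Mixtures are exceptional.** For $k\ge2$, let $\Sigma_k\subset\Theta$ be the set where (ii) of Lemma 6 holds. We claim that
$$\dim_H\Sigma_k\le\dim\Theta-k .\tag{4}$$
Use as coordinates $p$, the numbers $\ell_s=\ln\pi(1|s)$, and the conditional probabilities $\rho(x|s)=\pi(x|s)/(1-\pi(1|s))$ for $x\ge2$.

Fix $k$ disjoint cycles. Equality of their $1$-means consists of $k-1$ independent affine equations in $\ell$. These define an analytic manifold $\mathcal M$ of codimension $k-1$. Its projection to $(p,\rho)$ is open, and it is invariant under $\ell_s\mapsto\ell_s-t$ for all $s$, $t\ge0$.

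Suppose the $2$-means of two disjoint cycles were equal on a component of $\mathcal M$. Letting $t\to\infty$ and fixing $\rho$, we would find a nontrivial linear combination of the $\ln p(s'|s)$ that is constant on an open set. The derivative computed in Lemma 5 excludes this. So equality of two $2$-means lowers the dimension by one more. There are finitely many choices of cycles, which proves (4).

If a limit as in Lemma 6 has $k\ge2$ and $\theta=\mathcal N(q+\alpha)$, then $\alpha=y-q$ with $y\in\mathcal N^{-1}(\Sigma_k)$. This last set has dimension at most $d-k$. Convex combinations of $k$ points of a thin set form a set of upper box dimension at most $k-1$. Such $\alpha$ therefore lie in a countable union of sets of dimension at most $d-1$, and we discard them.

**The remaining limits are Diophantine.** For $k=1$, apply Lemma 5 to the maps $\alpha\mapsto\mathcal N(q+\alpha)$, $q\in Q$, on compact subsets of $(0,\infty)^d$. For almost every $\alpha$, all these points are Diophantine, for every $Q$. The same lemma, applied to one map at a time, shows that for almost every $\alpha$ all the countably many points $\mathcal N(\nu/N+\alpha)$ are irrational.

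Fix such an $\alpha$. The values of (1) lie in the compact set $\Theta_\alpha=\mathcal N([0,1]^d+\alpha)$. Let $\mathcal K$ consist of the irrational points of a compact neighborhood of $\Theta_\alpha$ in $\Theta$. Proposition 4 and Lemmas 2 and 3 now give (b) and (c), with $\mathcal A$ the set of limit fixed points.

**Identification of $\mathcal A$.** Let $\theta^*\in\mathcal A$ and $q^*=q(w^*)$. Optimality gives, for irrational $w$,
$$0\le V(w)-q^*\cdot w\le(q(w)-q^*)\cdot(w-w^*).$$
By Lemma 2, the right side is $o(|w-w^*|^2)$. The estimate extends to all nearby $w$ by continuity, since irrational points are dense by (3). The function $(q^*+\alpha)\cdot\ln\theta$ has a nondegenerate maximum on $\Theta$ at $\theta^*$. So $\theta^*$ is a strict local minimum of $F_\alpha$.

Conversely, let $\theta$ be a local minimum. Approach it by irrational points, and let $q$ be a limit of their Viterbi frequencies on growing prefixes of the sample. Then $V(w')\ge q\cdot w'$ for all $w'$, with equality at $w$. Hence $\theta$ locally maximizes the concave function $(q+\alpha)\cdot\ln\theta'$. Thus $\theta=\mathcal N(q+\alpha)$, and $\theta\in\mathcal A$. This proves (a). ∎

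## 6 Hidden Markov Model with Weak Noise

We prove Theorem 2. Here the source takes over the role of the generic parameter. Constants in $O(\cdot)$ depend only on $L$ and $M$.

**Decoders.** Put $\Lambda=\ln(1/\epsilon)$. For $\theta\in\mathcal R$, a rare transition or emission costs between $\frac34\Lambda$ and $\frac54\Lambda$ in score. Any other costs $O(\epsilon^{3/4})$.

On four consecutive symbols $s\le L$, a path that avoids state $s$ pays at least $3\Lambda$. Switching to $s$ and away again costs at most $\frac52\Lambda+o(1)$. Between two visits to $s$ within a run of this symbol, it is best to stay at $s$. Hence a run of nine symbols $s$ forces state $s$ at its middle.

Each $\theta\in\mathcal R$ thus defines a *decoder*, which assigns a path to each piece between consecutive forced positions. Let $\Omega$ be the closure of the set of decoders under pointwise convergence. For $\omega\in\Omega$, let $q_\vartheta(\omega)$ be its expected frequency vector under the source $\vartheta$, and put
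$$\Phi_\omega(\vartheta)=\mathcal N(q_\vartheta(\omega)).$$
By compactness of $\Omega$, every limit pair for $\mathcal K=\mathcal R$ has $q=q_\vartheta(\omega)$ for some $\omega$.

On pieces of length at most $n$, a decoder is determined by the signs of $\mathbf k\cdot w$ for $|\mathbf k|\le n$. There are $n^{O(1)}$ such sign patterns, and piece lengths have exponential tails uniformly in $\vartheta$. So the family $\{\Phi_\omega\}$ is thin in the supremum norm.

**Dependence on the source.** Call nine consecutive times *quiet* if the true state and the symbol equal one and the same constant on them. Let $W$ be the window from the last quiet stretch ending before time $0$ to the first one starting at or after time $0$. The symbols in $W$ determine the decoded transition and emission at time $0$.

Suppose $W$ contains at most one true rare event. Then $W$ has bounded length. Between the middles of its two quiet stretches, every path other than the true one with the same endpoints has at least two rare events. So the decoding is correct there.

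A window with $j$ rare events has length $O(j+1)$. There are at most $C^{j+1}$ such configurations of states and symbols, each of probability at most $(2\epsilon)^j$. The logarithmic derivative of each probability with respect to a rare entry is $O((j+1)/\epsilon)$. This includes the stationary factor, which by the Markov chain tree formula is a ratio of polynomials with positive coefficients in the rare transition probabilities.

Let $q^0_\vartheta$ be the true frequency vector. Summing over $j\ge2$ gives
$$q_\vartheta(\omega)=q^0_\vartheta+R,\qquad R=O(\epsilon^2),\qquad \partial_\vartheta R=O(\epsilon).$$
The row sums of $q^0_\vartheta$ are the stationary probabilities. They are bounded below and have derivatives $O(1/\epsilon)$. Normalizing, we obtain
$$\Phi_\omega(\vartheta)=\vartheta+O(\epsilon^2),\qquad \partial_\vartheta\Phi_\omega={\rm Id}+O(\epsilon).\tag{5}$$

The first estimate shows that almost surely, for large $N$, (1) maps $\mathcal R$ into itself. The second shows that the maps $\Phi_\omega$ are uniformly bi-Lipschitz on the box of sources. By Lemma 5, for almost every $\vartheta$ all the points $\Phi_\omega(\vartheta)$ are Diophantine. Proposition 4 completes the proof. ∎

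## 7 The Two-State Scenario

Let $L=M=2$, and define
$$J=\ln\frac{p(1|1)p(2|2)}{p(2|1)p(1|2)},\qquad g=\ln\frac{p(2|2)\pi(2|2)}{p(1|1)\pi(2|1)},\qquad f=\ln\frac{p(1|1)\pi(1|1)}{p(2|2)\pi(1|2)} .$$
Relative to staying in state $1$, an excursion to state $2$ costs $J$. It gains $g$ for each symbol $2$ that it covers and loses $f$ for each symbol $1$.

**Theorem 3.** *Let $\alpha\ge0$, and let $\theta^*$ be a Diophantine solution of $\theta^*=\mathcal N(q(w^*)+\alpha)$ at which $f,g>0$ and $f+g<J$. Let $\theta_0$ be close enough to $\theta^*$, with ratios $f:g:J$ different from those of $\theta^*$. Then there is a constant $C$ such that almost surely, for all large $N$, the halting time lies between $\log^*N-C$ and $\log^*N+C$.*

Such points occur in both earlier theorems. In Theorem 2, take a source with $p(2|1)p(1|2)\le\frac12\pi(2|1)\pi(1|2)$. These sources form a set of positive measure, and by (5) their limit fixed points satisfy the inequalities. The first estimate in (5) survives the addition of pseudo-counts with $|\alpha|\le\epsilon^2$, which gives examples for Theorem 1.

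*Proof.* Lemma 3 gives the upper bound and keeps the run near $\theta^*$. Put
$$D(w)=\max\big(|g/f-g^*/f^*|,\ |J/f-J^*/f^*|\big).$$
We show that $D$ cannot decrease faster than a tower.

**A separating hyperplane.** Let $D=D(w)>0$. For integers $n_1,n_2$, put $\phi(w)=(n_2g-n_1f-J)/f$. The difference $\phi(w)-\phi(w^*)$ is an affine function of $n_2$ alone. For any $n\geq1$, it has constant sign and modulus at least $D/16$ on one of the intervals $[n,2n]$, $[3n,4n]$. (Distinguish whether its slope has modulus at most $D/8n$ or not.)

By Dirichlet's theorem, there is a positive integer $j\le C/D$ for which $jg^*/f^*$ is within $D/32$ of an integer. The Diophantine condition makes this distance at least $cD^A$. Moving $n_2$ in steps of $j$, we can therefore place $\phi(w^*)$ modulo $1$ in any interval of length $D/16$, within $n=\lceil CD^{-A-1}\rceil$ consecutive values of $n_2$.

So there are $0\le n_1,n_2\le CD^{-A-1}$ for which $\phi(w)$ and $\phi(w^*)$ have opposite signs. At some interior point $w^\circ$ of the segment joining them, $n_2g-n_1f=J$.

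**A word decoded differently.** Using the gains at $w^\circ$, build a word $v$ from $n_2$ twos and $n_1$ ones. Write $2$ when the accumulated gain is below $f$, and write $1$ otherwise, until one symbol is exhausted. During this stage the gain stays in $[0,f+g)$. Since the total is $J>f+g$, the ones are exhausted first. Append the remaining twos. All partial sums lie in $[0,J]$.

On $1^mv1^m$, with both endpoints in state $1$, the constant path and the excursion covering $v$ are thus both optimal at $w^\circ$. If the unique optimal count at $w^*$ were also optimal at $w$, it would be the unique optimal count at $w^\circ$. So the optimal counts at $w$ and $w^*$ differ on this word.

By (∗), we can fix $m$ so that $1^{2m}$ forces state $1$ at its middle throughout the neighborhood. Put $\Delta q=q_N(w)-q_N(w^*)$. Each of a set of disjoint occurrences of $1^{2m}v1^{2m}$ contributes at least $c|v|^{-A}$ to $-N\Delta q\cdot w^*$. The other parts of the sample contribute nonnegative amounts.

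Every symbol has conditional probability bounded below, given the past. By a Chernoff bound and Borel–Cantelli, almost surely for large $N$, every word of length $\ell\le c\ln N$ has at least $Ne^{-C\ell}$ disjoint occurrences. Therefore
$$|\Delta q|\ge\exp(-CD^{-A-1})\ge N^{-1/10}\qquad\text{whenever } D\ge(\ln N)^{-1/(A+2)} .\tag{6}$$

**The next iterate.** Take $w=w_t$ and $\hat w=\ln\hat\theta_N$. Up to $O(1/N)$, a frequency vector $q_N$ is a Lipschitz function of $\mathcal N(q_N+\alpha)$. Indeed, the state frequencies $m_s$ solve
$$m_{s'}=\sum_s\Big[\Big(m_s+\sum_{r}\alpha_{sr}\Big)p(s'|s)-\alpha_{ss'}\Big]+O(1/N),\qquad\sum_sm_s=1,$$
where $\alpha_{ss'}$ are the transition entries of $\alpha$. This system is nonsingular for positive $p$, and the $m_s$ determine all the row sums.

Next, $\Delta q\cdot(w_{t+1}-\hat w)$ is a sum of relative entropies, weighted by row sums. Pinsker's inequality and Lemma 2 give
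$$\Delta q\cdot(w_{t+1}-w^*)\ge c|\Delta q|^2-CN^{-1/3}.\tag{7}$$

On the other hand, a difference of path scores depends on $w$ only through $(f,g,J)$, up to bounded end terms. With $\lambda=f_{t+1}/f^*$, the left side of (7) equals
$$(\lambda-1)\,\Delta q\cdot w^*+O\big(|\Delta q|\,D(w_{t+1})\big)+O(1/N).$$
Here $|\lambda-1|\le C(|\Delta q|+N^{-1/3})$. Also $\Delta q\cdot w^*\le0\le\Delta q\cdot w_t$, so $|\Delta q\cdot w^*|\le d\,|\Delta q|\,|w_t-w^*|$. In a small neighborhood, the first term is therefore absorbed by the right side of (7).

Under the condition in (6), we conclude that
$$D(w_{t+1})\ge c|\Delta q|\ge\exp\big(-D(w_t)^{-A-2}\big).$$
Thus $y_t=D(w_t)^{-2(A+2)}$ satisfies $y_{t+1}\le e^{y_t}$ as long as $y_t\le(\ln N)^2$. This lasts at least $\log^*N-C$ steps. The run cannot halt during that time, because the only fixed point in the neighborhood has $D=O(N^{-1/3})$. ∎

## 8 Summary

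The one-step convergence found in [1] has a general counterpart. Near a Diophantine fixed point, one step of VT with infinite data turns an error $\delta$ into at most $C\exp(-\delta^{-a})$. With $N$ observations the run ends exactly after at most $\log^*N+O(1)$ steps, so the total cost is $O(L^2N\log^*N)$. For almost every vector of pseudo-counts this describes every run, for models of any size and for misspecified sources. The number of solutions is then finite as well.

The results are asymptotic. The additive constant and the required sample size depend on the model, the source and $\alpha$, and we do not estimate them. Theorem 1 uses generic pseudo-counts proportional to $N$. For plain VT we have proved Theorem 2 and the local Lemma 3, and we make no claim about runs that approach the boundary of $\Theta$. Finally, VT stops at a local optimum of its own objective, and its bias remains.

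## Supplementary Material

Here we prove Lemma 6. The parameters $w_n$ may converge to a point with many ties, which they resolve on several different scales. We record this information as an ordering of count vectors.

### S.1 Geodesics

Pass to a subsequence along which the sign of $\mathbf k\cdot w_n$ is eventually constant for each $\mathbf k\in\mathbb Z^d$. The eventually positive integer vectors generate a convex cone that omits $0$. Extend it to a maximal such cone. This gives a total order $\prec$ on the vector space $\mathbb R^d$. For integer vectors, $\mathbf k\succ0$ implies $\mathbf k\cdot w\ge0$.

Define the *weight* of a path as its count vector together with the formal sum of its time-stamped edges $(t,s_{t-1},s_t)$. Compare weights first by $\prec$, and then lexicographically by the formal sums. This order is compatible with addition and with time shifts, and distinct paths have distinct weights.

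Each word and pair of endpoints then has a unique path of maximal weight, its *geodesic*. Subpaths of geodesics are geodesics. Two geodesics on the same word coincide on an interval of times, possibly empty.

For words $u_-,u_+$, consider the set of states occupied at the junction by the $L^2$ geodesics on $u_-u_+$. Extending either word outward can only shrink this set. Choose a pair for which it has minimal size $r$, and call the set $I$. Let $U$ be the associated marker. By minimality, the geodesics on any word $U_-b_1\cdots b_mU_+$ occupy exactly the states of $I$ at every cut.

### S.2 Straight Paths

**Claim.** *Each block $b$ has a unique permutation $\sigma_b$ of $I$ that maximizes the total weight of the $r$ geodesics from $i$ to $\sigma_bi$. Call these geodesics* straight. *Then:*

1. *A geodesic on $U_-b_1\cdots b_mU_+$ is straight in all but $K$ blocks, where $K$ depends only on $L$.*
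2. *A path that is straight in each of its blocks is a geodesic.*

*Proof.* Consider all geodesics on $U_-b_1\cdots b_mU_+$. Call a block *calm* if any two of them either coincide throughout it or are disjoint throughout it, end times included. Each pair spoils at most two blocks, so fewer than $L^4$ blocks are not calm. Along a stretch of calm blocks, the geodesics form exactly $r$ disjoint paths, which realize a permutation in each block.

Call a calm block *irregular* if a different permutation has at least the same total weight. Suppose a stretch contains $r!$ irregular blocks. Substitute these alternatives one at a time, from left to right. Two of the resulting $r!+1$ overall permutations agree. Hence some nonempty consecutive group of substitutions leaves the pairing of endpoints unchanged.

That group produces a different family of paths, with the same endpoints and at least the same total weight. This contradicts uniqueness of geodesics. So all but $K=L^4L!$ blocks are calm and regular.

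Taking $K+1$ copies of $b$ shows that $\sigma_b$ is unique, and assertion 1 follows. For assertion 2, take $K+1$ copies of $b_1\cdots b_m$. One copy consists entirely of calm regular blocks, and there all $r$ straight paths are subpaths of geodesics. ∎

### S.3 Averaging

Let $\nu(b,i)$ be the count of the straight path from $i$. The permutations $\sigma_b$ generate a group acting on $I$. For each orbit $O$, put
$$\mu_O=\frac1{|O|}\sum_{i\in O}\mathbb E\,\nu(B,i),\qquad q_O=\frac{\mu_O}{\mathbb E|B|}.$$

Follow a straight path in $O$ along the source. The pair consisting of the source's hidden state at a marker and the path's state at the cut is an irreducible Markov chain. Since each $\sigma_b$ is a bijection, the second coordinate is uniform and independent of the first in the stationary law. Thus the count of the straight path on $B_1\cdots B_m$ is
$$q_O\,|B_1\cdots B_m|+o(m)\quad\text{in }L^1 .\tag{8}$$

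Choose the Viterbi path for $w_n$ with the tie rule of S.1. This does not affect its count, since $w_n$ is irrational. On windows of any fixed length, it is a $\prec$-geodesic once $n$ is large. Apply assertion 1 to windows of $m$ blocks, and then let $m\to\infty$. It follows that the fraction of blocks in which this path is not straight tends to zero.

Now fix $m$ and group the blocks $m$ at a time. Averaged over the $m$ possible offsets, the empirical law of a group tends to the law of $(B_1,\dots,B_m)$. Very long groups cover a negligible fraction of positions. Hence the groups that are not entirely straight cover a fraction of positions tending to zero. Applying (8) to the others and letting $m\to\infty$, we find that $q$ lies in the convex hull of the $q_O$. Let $k$ be the number of distinct vectors $q_O$.

For fixed $(U,I)$, let $Q$ be the set of all vectors $q_O$ arising from all such limit orders. The permutations and counts on blocks of length at most $\ell$ depend only on the signs of integer vectors of norm at most $L\ell$. These signs are those of a cell in an arrangement of $O(\ell^d)$ hyperplanes, so there are $O(\ell^{d^2})$ possibilities. There are finitely many choices of $O$, and longer blocks change $q_O$ by at most $Ce^{-c\ell}$. Thus $Q$ is thin. There are countably many pairs $(U,I)$, which proves (i).

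### S.4 Cycles

Fix a symbol $x$, and consider the blocks $b_n=U_+x^nU_-$. For an elementary cycle $Z$ reading $x$, let $\bar Z$ be its count vector divided by its length. Distinct cycles have distinct vectors $\bar Z$.

**The main cycle of a straight path.** Consider the part of a straight path on $b_n$ that reads $x^n$. Remove elementary cycles from it, keeping the set of visited states, until a walk of bounded length remains. At most one cycle is removed $L$ or more times. Otherwise we could exchange equal total lengths of two cycles and increase the count in $\prec$.

So, for large $n$, the straight path has the same count and endpoints as a path
$$\text{entry}\cdot Z^j\cdot\text{exit}.\tag{9}$$
The entry and exit have bounded length and meet $Z$ at a base state fixed for that cycle. (Compare [16] for unobserved Markov chains.)

Consider the cycles that occur in (9) for infinitely many $n$. Each has maximal $x$-mean at $w$, since switching to a better cycle has bounded cost. Two distinct ones are vertex-disjoint. Indeed, if they shared a state and $\bar Z\prec\bar Z'$, then replacing turns of $Z$ by an equal length of $Z'$ would improve (9).

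To prove (ii), it therefore suffices to assign such a cycle to each orbit, so that orbits with the same cycle have the same $\mu_O$.

**Choice of cycles.** Let blocks now be drawn independently with the law of $B$. The chain $i\mapsto\sigma_Bi$ is irreducible on each orbit, with uniform stationary law. So Poisson's equation has a solution $h:I\to\mathbb R^d$:
$$\mathbb E\big[\nu(B,i)+h(\sigma_Bi)\big]=h(i)+\mu_O,\qquad i\in O.\tag{10}$$

Pick one state $i$ in each orbit, and put $\varphi_i(n)=\nu(b_n,i)+h(\sigma_{b_n}i)$. By (9), for large $n$ this agrees with one of finitely many affine functions $\beta+n\bar Z$. Any two such functions are eventually comparable in a fixed way. Among those that occur infinitely often, choose one that is eventually largest. Then
$$\varphi_i(n)\preceq\beta_i+n\bar Z_i\quad\text{for all large }n,\tag{11}$$
with equality infinitely often, for a fixed entry and exit. Assign $Z_i$ to the orbit of $i$.

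**Orbits with the same cycle.** Suppose that representatives $i\in O$ and $i'\in O'\ne O$ have $Z_i=Z_{i'}=Z$. Join the entry of $i$ to the exit of $i'$ by many turns of $Z$. This gives a path $P$ on some block $b_n$, from $i$ to a state $e'\in O'$. Similarly we obtain a path $P'$ on some $b_{n'}$, from $i'$ to a state $e\in O$. Put
$$\Delta=\nu(P)+h(e')-\varphi_i(n),\qquad \Delta'=\nu(P')+h(e)-\varphi_{i'}(n').$$
Together, $P$ and $P'$ use the same entries and exits as the two paths that give equality in (11). Hence
$$\Delta+\Delta'=\beta_i+\beta_{i'}+(n+n')\bar Z-\varphi_i(n)-\varphi_{i'}(n')\succeq0 .\tag{12}$$

Let a *walker* move straight through the independent blocks, with two exceptions. At $i$ on the block $b_n$ it takes $P$, and at $i'$ on $b_{n'}$ it takes $P'$. Start the walker and a straight path together at $i$, and let $\tau$ be the first return of the pair to $(i,i)$.

The pair is a finite Markov chain, and $(i,i)$ is recurrent. To see this, extend any block sequence so that it brings the walker back to $i$. The extended sequence acts on the straight path by a permutation, so repeating it $r!$ times brings both back. Thus $\mathbb E\tau<\infty$.

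Let $\tau'$ be the number of blocks before time $\tau$ that the walker starts in $O'$. Then $\mathbb E\tau'>0$. The walker uses $P$ and $P'$ equally often, say $\chi$ times each. Equation (10) and optional stopping give
$$\mathbb E\big[\nu(\text{walker})-\nu(\text{straight})\big]=(\mu_{O'}-\mu_O)\,\mathbb E\tau'+(\Delta+\Delta')\,\mathbb E\chi .$$

By assertion 2, the vector inside the expectation is always $\preceq0$. A convex subset of $\mathbb R^d$ contains the mean of every integrable random vector with values in it, so the expectation is also $\preceq0$. With (12), this yields $\mu_{O'}\preceq\mu_O$. Exchanging the two orbits gives equality.

The $k$ distinct vectors $q_O$ therefore provide $k$ distinct cycles. These are vertex-disjoint and have equal $x$-means. This proves (ii) and completes the proof of Lemma 6. ∎
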